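# A SHORT CONVERGENCE PROOF FOR THE INEXACT GENERALIZED NEWTON METHOD WITH DECREASING GRADIENT NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Pu's convergence theorems for an inexact generalized Newton method that decreases the norm of the gradient. Suppose that the objective has a Lipschitz gradient and is uniformly convex near an accumulation point of the iterates. If the forcing terms are bounded away from one, that point is stationary. If they tend to zero and the gradient satisfies a semismoothness-type condition at that point, the whole sequence converges to it superlinearly. One matrix inequality verifies both acceptance tests of the method. It also shows that the semismoothness-type condition, originally assumed throughout, is needed only for the rate.

*Key words:* Nonsmooth optimization, Inexact generalized Newton method, Backtracking, Global convergence, Superlinear convergence.

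## 1. Introduction

Consider the minimization of a differentiable function $f:R^n\to R$, and write $g=\nabla f$ and $g_k=g(x_k)$. When $f$ is twice differentiable, Newton's step at $x_k$ solves $\nabla^2f(x_k)s=-g_k$. The inexact methods of Dembo, Eisenstat and Steihaug [2] allow a residual of size $\eta_k\|g_k\|$ in this equation. Eisenstat and Walker [3] globalized them by also requiring a sufficient decrease of $\|g\|$.

When $g$ is merely Lipschitz, the Hessian can be replaced by an element of Clarke's generalized Jacobian [4]. The local theory is due, among others, to Qi and Sun [5] and, for inexact steps, to Martínez and Qi [6]. Globalizations that decrease $f$ appear in [7] and [9]; see [8] for nonsmooth equations. Pu [1] keeps the tests of Eisenstat and Walker and backtracks along a curve that mixes the Newton step with a gradient step.

The main results of [1], its Theorems 2.3 and 2.4, give global and superlinear convergence for uniformly convex $f$ under a semismoothness-type condition A1. The proof there, the only one we know, first uses A1 to show that backtracking succeeds at a fixed point. It then takes limits of the matrices and steps along a subsequence and treats the limiting data with a stricter decrease parameter. Finally it transfers the conclusion back to the iterates through uniform convergence of the trial curves.

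These steps can be omitted. By the mean value theorem, the new gradient and the linear residual both have the form $g_k+Hs$, with $H$ in one fixed set of positive definite matrices. A single estimate over this set settles both tests on a whole neighbourhood, without A1.

The ingredients are not new. Estimating $I-aH$ for an averaged Hessian $H$ is the classical analysis of the gradient method [10]. That the gradient part of a short trial step dominates its Newton part is already used in [1] for the linear models. Our local argument is the standard one of [2, 5, 6], and merges the two local proofs of [1].

Throughout, $f$ has LC gradient: for some $L>0$,

$$\|g(x)-g(y)\|\le L\|x-y\|\qquad (x,y\in R^n). \tag{1}$$

The generalized Hessian $\partial^2f(x)$ is the convex hull of all limits of $\nabla^2f(y_j)$, where $y_j\to x$ through points at which $g$ is differentiable. It is nonempty, and its elements are symmetric with norm at most $L$.

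We call $f$ *uniformly convex at $z$* if there are an open ball $B$ centred at $z$ and an $m>0$ such that

$$\partial^2f(y)\subset\mathcal S:=\{H=H^T:\ mI\preceq H\preceq LI\}\qquad (y\in B). \tag{2}$$

This is the property used under that name in [1], where $m=1/M$. It holds whenever $f-\frac m2\|\cdot\|^2$ is convex on $B$. Under (2) we have two elementary facts.

**(R1)** If $H\in\mathcal S$, then $m\|v\|\le\|Hv\|\le L\|v\|$ for all $v$, and $\|I-aH\|\le1-am$ for $0\le a\le1/L$.

**(R2)** If $x,\,x+s\in B$, then $g(x+s)=g(x)+Hs$ for some $H\in\mathcal S$.

Fact (R1) is read off from the eigenvalues. Fact (R2) is a case of the mean value theorem [4, Proposition 2.6.5], and can be checked directly. By the theorems of Rademacher and Fubini, for almost every $x'$ near $x$,

$$g(x'+s)-g(x')=\Big(\int_0^1\nabla^2f(x'+us)\,du\Big)s.$$

The integral lies in the compact convex set $\mathcal S$, and we let $x'\to x$.

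Section 2 states the algorithm and contains the whole proof. Section 3 shows that A1 cannot be dropped from the superlinear result, and Section 4 treats strongly convex functions. Vector norms are Euclidean and matrix norms are the induced ones.

## 2. The Algorithm and Its Convergence

Fix $\beta_0,\tau,\theta\in(0,1)$ and forcing terms $\bar\eta_k\in(0,1)$. Given $x_k$ and a matrix $V_k$, call a pair $(s,\eta)$ *acceptable* if

$$\|g_k+V_ks\|\le\eta\|g_k\| \tag{3}$$

and

$$\|g(x_k+s)\|\le[1-\theta(1-\eta)]\,\|g_k\|. \tag{4}$$

**Algorithm 2.1** (Pu [1]). *Start from any $x_0$. For $k=0,1,\dots$, stop if $g_k=0$, and otherwise proceed as follows.*

1. *Select $V_k\in\partial^2f(x_k)$ and $\bar s_k$ with $\hat\eta_k:=\|g_k+V_k\bar s_k\|/\|g_k\|\le\bar\eta_k$.*
2. *If $(\bar s_k,\bar\eta_k)$ is acceptable, take it as $(s_k,\eta_k)$. If not, put $\beta_k=\beta_0\min\{1,\|g_k\|\}$ and take the first acceptable pair among*
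$$s(t)=-a(t)g_k+t\bar s_k,\qquad \eta(t)=1-t(1-\hat\eta_k),\qquad t=1,\tau,\tau^2,\dots,$$
*where $a(t)=\beta_k\sqrt{t/(1-\hat\eta_k)}$.*
3. *Put $x_{k+1}=x_k+s_k$.*

In [1] the trial step is written as $[-\beta_k(1-\eta)^{1/2}g_k+(1-\eta)\bar s_k]/(1-\hat\eta_k)$. Substituting $\eta=\eta(t)$ gives $s(t)$, so the algorithm is the same. Since $\eta_k<1$, test (4) makes $\|g_k\|$ decrease.

**Assumption A1** (at $x$). Uniformly over $V\in\partial^2f(y)$,

$$g(y)-g(x)-V(y-x)=o(\|y-x\|)\qquad\text{as } y\to x.$$

This assumption is used only in Theorem 2.2.

**Lemma 2.1.** *Let $f$ be uniformly convex at $z$, let $g(z)\ne0$, and let $\eta_{\max}\in(0,1)$. There are a neighbourhood $U$ of $z$ and a $t_0\in(0,1]$ with the following property. If $x_k\in U$ and $\bar\eta_k\le\eta_{\max}$, then, for any choice in Step 1, the pair $(s(t),\eta(t))$ is acceptable for all $t\in(0,t_0]$. Consequently Step 2 terminates, and*

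$$\|g_{k+1}\|\le[1-\theta\tau t_0(1-\eta_{\max})]\,\|g_k\|. \tag{5}$$

*Proof.* Take $B$ and $m$ from (2). Let $U\subset B$ be a closed ball about $z$ on which $g$ does not vanish, and let $b>0$ be the minimum of $\beta_0\min\{1,\|g\|\}$ on $U$. For $x_k\in U$, Step 1 and the definition of $a(t)$ give

$$m\|\bar s_k\|\le\|V_k\bar s_k\|\le2\|g_k\|,\qquad b\sqrt t\le a(t)\le\sqrt{t/(1-\eta_{\max})}.$$

Thus $a(t)$ and $s(t)$ tend to zero with $t$, uniformly over $x_k\in U$ and the choices in Step 1. We may therefore fix $t_0\in(0,1]$ such that, for $0<t\le t_0$,

$$x_k+s(t)\in B,\qquad a(t)\le1/L,\qquad (1+2L/m)\,t\le mb\sqrt t.$$

For these $t$ and **every** $H\in\mathcal S$, (R1) yields

$$\begin{aligned}\|g_k+Hs(t)\|&\le\|(I-a(t)H)g_k\|+t\|H\bar s_k\|\\&\le\big(1-mb\sqrt t+2Lt/m\big)\|g_k\|\le(1-t)\|g_k\|.\end{aligned} \tag{6}$$

Now $1-t\le\eta(t)\le1-\theta(1-\eta(t))$. So (6) gives (3) when $H=V_k$, and it gives (4) when $H$ is the matrix from (R2).

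Backtracking, if it occurs, therefore stops at some $t\ge\tau t_0$. In either branch of Step 2 we get $1-\eta_k\ge\tau t_0(1-\eta_{\max})$, and (5) follows from (4). ∎

In particular, iteration $k$ can be carried out whenever $g_k\neq0$ and $f$ is uniformly convex at $x_k$. Step 1 is possible because $V_k$ is invertible, and Step 2 terminates by the lemma with $z=x_k$ and $\eta_{\max}=\bar\eta_k$.

We turn to the two convergence theorems. They contain Theorems 2.3 and 2.4 of [1], respectively.

**Theorem 2.1.** *Let Algorithm 2.1 generate an infinite sequence $\{x_k\}$ with $\bar\eta_k\le\eta_{\max}<1$. If $x_*$ is an accumulation point at which $f$ is uniformly convex, then $g(x_*)=0$.*

*Proof.* Suppose $g(x_*)\ne0$ and apply Lemma 2.1 with $z=x_*$. Infinitely many iterates lie in $U$, so by (5) the decreasing sequence $\|g_k\|$ shrinks infinitely often by a fixed factor less than one. Hence $g_k\to0$, and continuity gives $g(x_*)=0$, a contradiction. ∎

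**Theorem 2.2.** *In the setting of Theorem 2.1, suppose also that $\bar\eta_k\to0$ and that A1 holds at $x_*$. Then $s_k=\bar s_k$ for all large $k$, and $x_k\to x_*$ superlinearly, that is, $\|x_{k+1}-x_*\|/\|x_k-x_*\|\to0$.*

*Proof.* Take $B$ and $m$ from (2) with $z=x_*$, and put $e_k=x_k-x_*$. Let $x_k\in B$. Since $g(x_*)=0$, (R1) and (R2) give $m\|e_k\|\le\|g_k\|\le L\|e_k\|$. Hence, by Step 1,

$$m\|e_k+\bar s_k\|\le\|(V_ke_k-g_k)+(g_k+V_k\bar s_k)\|\le\|V_ke_k-g_k\|+\bar\eta_kL\|e_k\|. \tag{7}$$

Fix $0<\varepsilon\le(1-\theta)m/L$, and note that $\varepsilon<1$. By (7), A1 and $\bar\eta_k\to0$, there are an index $K$ and a ball $B'\subset B$ centred at $x_*$ such that $\|e_k+\bar s_k\|\le\varepsilon\|e_k\|$ whenever $k\ge K$ and $x_k\in B'$. For such $k$,

$$\|g(x_k+\bar s_k)\|\le L\varepsilon\|e_k\|\le(1-\theta)m\|e_k\|\le(1-\theta)\|g_k\|.$$

So $(\bar s_k,\bar\eta_k)$ satisfies (4), and it satisfies (3) by Step 1. Thus $s_k=\bar s_k$, $\|e_{k+1}\|\le\varepsilon\|e_k\|$, and $x_{k+1}\in B'$.

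As $x_*$ is an accumulation point, some $x_k$ with $k\ge K$ lies in $B'$. By induction these conclusions hold from that index on. Since $\varepsilon$ can be arbitrarily small, the theorem follows. ∎

## 3. The Role of Assumption A1

Assumption A1 holds wherever $g$ is semismooth [5]. Section 2 shows that it is unnecessary for implementability and for stationarity of accumulation points. It cannot be removed from Theorem 2.2. Failures of Newton's method for Lipschitz equations go back to Kummer [11], and the following example is in that spirit.

Let $n=1$ and $\omega=2\pi/\ln3>5$. Let $f$ be a primitive of

$$g(x)=x+\frac{x}{2\omega}\sin(\omega\ln|x|),\qquad g(0)=0.$$

For $x\ne0$,

$$g'(x)=1+\frac1{2\omega}\sin(\omega\ln|x|)+\frac12\cos(\omega\ln|x|)\in[0.4,\,1.6],$$

so (1) and (2) hold on the whole line.

At $x=3^{-k}$ we have $g(x)=x$ and $\partial^2f(x)=\{3/2\}$, and the exact Newton step leads to $x/3$. If $\theta\le2/3$, this step is acceptable for every forcing term. Starting from $x_0=1$, the algorithm can therefore produce $x_k=3^{-k}$, which converges only linearly even when $\bar\eta_k\to0$.

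## 4. Application to Strongly Convex Functions

When a single $m$ works everywhere, there is no need to assume that an accumulation point exists.

**Corollary 4.1.** *Suppose that (2) holds for all $y\in R^n$ with one $m>0$, and that $\bar\eta_k\le\eta_{\max}<1$. From any $x_0$, Algorithm 2.1 is well defined and either stops at the unique minimizer $x_*$ of $f$ or converges to it. In the latter case the convergence is superlinear if $\bar\eta_k\to0$ and A1 holds at $x_*$.*

*Proof.* Every iteration can be carried out, by Lemma 2.1. By (R1) and (R2), $g$ is monotone and $m\|x-y\|\le\|g(x)-g(y)\|$. So $g$ has at most one zero, and such a zero is the unique minimizer of $f$. Also

$$m\|x_k-x_0\|\le\|g_k-g_0\|\le2\|g_0\|,$$

so the iterates are bounded. If the algorithm does not stop, Theorem 2.1 shows that every accumulation point is a zero of $g$, and hence the sequence converges to $x_*$. Theorem 2.2 gives the rate. ∎
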